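# Laguerre Transplantation at the Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

A transplantation theorem compares two orthogonal series that have the same coefficients. For Laguerre series, Kanjin proved such a theorem in $L^p$, $1<p<\infty$, and it was later extended to power weights. The theory for Jacobi series and Hankel transforms goes much further, because the kernels of those operators are understood. We obtain the corresponding kernel estimates for Laguerre series of all types $\alpha,\beta>-1$. They yield weak type $(1,1)$, Muckenhoupt weights, and the exact power-weight ranges for strong and restricted weak type. They also give transplantation in Hardy, Besov and Triebel–Lizorkin spaces for every $p>0$. The kernel bounds remain uniform as $\alpha,\beta\to\infty$ with $\alpha-\beta$ bounded. The main tool is the joint heat kernel, which Mhaskar and O'Dowd used to study transfer learning.

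## 1. Introduction

For each $\alpha>-1$, the Laguerre functions
$$
\varphi_n^\alpha(x)=\Big(\frac{2\,n!}{\Gamma(n+\alpha+1)}\Big)^{1/2}x^{\alpha+1/2}e^{-x^2/2}L_n^\alpha(x^2),\qquad n=0,1,\dots,
$$
form an orthonormal basis of $L^2=L^2(0,\infty)$. The *transplantation operator* $T=T_{\alpha,\beta}$ is the unitary operator defined by
$$
T\Big(\sum_n c_n\varphi_n^\alpha\Big)=\sum_n c_n\varphi_n^\beta .
$$
The problem is to decide on which other spaces $T$ is bounded. Whenever $T$ is an isomorphism, a multiplier theorem proved for one type holds for the other type as well.

For Jacobi series and Hankel transforms, the answer includes weak type $(1,1)$, Muckenhoupt weights and Hardy spaces. To our knowledge, all three have remained open for Laguerre series, and no pointwise estimate for the kernel of $T$ has been available for general $\alpha,\beta$. We settle these questions.

**Theorem 1.1 (informal statement).** *The operator $T$ is a Calderón–Zygmund operator near the diagonal and is dominated by Hardy operators away from it. If $\alpha,\beta\ge-1/2$, then $T$ is of weak type $(1,1)$ and is bounded on $L^p(w)$ for $1<p<\infty$, $w\in A_p$. It is also an isomorphism between the Hardy, Besov and Triebel–Lizorkin spaces of the two systems.*

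The method comes from Chapter 3 of O'Dowd's dissertation [OD26], which is joint work with Mhaskar. There, a function is lifted from one orthogonal system to another, and the lifting is shown to be local by a Gaussian bound on a *joint heat kernel*. Three features of our use of this idea are worth noting.

1. The joint heat kernel of $T$ itself need not have a Gaussian bound. We use two modified kernels, one on each side of the diagonal.
2. We need no asymptotics of Laguerre functions, so their turning points play no role.
3. The Gaussian bound is used only qualitatively. This is why the final constants are uniform in the type.

Section 2 discusses earlier work, and Section 3 outlines the argument. Section 4 collects the background. The results are stated in Section 5 and proved in Section 6. The Tauberian theorem that we need is proved in Appendix A.

Throughout, we fix $\alpha_0,\beta_0>-1$ and $D\ge0$, and assume
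$$
\alpha\ge\alpha_0,\qquad \beta\ge\beta_0,\qquad |\alpha-\beta|\le D. \tag{1.1}
$$
The constants implied by $\lesssim$ and $\sim$ may depend on $\alpha_0,\beta_0,D$ and on the exponents, filters and weights in use. They do not depend on $\alpha,\beta$ unless we say that these are fixed. Any single pair is covered by taking $\alpha_0=\alpha$ and $\beta_0=\beta$.

## 2. Related Ideas

Transplantation in $L^p$ was established by Guy [Gu60] for Hankel transforms and by Askey [As69] for Jacobi series. Kernel estimates later gave general weights and weak type $(1,1)$ in both settings [NS06, CNS07]. The Hardy space versions are due to Miyachi [Mi04] and Kanjin [Ka05]. Ciaurri [Ci] obtained Hankel estimates that are uniform in the order. These works rely on explicit kernels or on asymptotic expansions of the basis functions.

For Laguerre series, Markett [Ma82] estimated Cesàro means with a shifted parameter, and Kanjin [Ka91] proved the $L^p$ theorem. Power weights were added by Thangavelu [Th92] and by Stempak and Trebels [ST94]. The strongest result we know is due to Garrigós, Harboure, Signes, Torrea and Viviani [GHSTV07]. For $1<p<\infty$, it determines the power weights for which the operator and its inverse are both bounded.

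Kanjin's method estimates imaginary shifts of the type and then applies complex interpolation, so it produces norm inequalities rather than kernel bounds. The ratio of Gamma functions that we use as a connection coefficient already appears as a multiplier in his proof.

For a single type, localized kernels and the associated smoothness spaces were developed in [KPPX09], and Hardy spaces in [Dz08].

Joint heat kernels and their Tauberian theorem originate in [Mh18]. In [OD26] they are used to transfer local smoothness, with an application to Jacobi systems whose parameters differ by even integers. The passage from Gaussian bounds to finite propagation speed follows [Si04, FM10], and the use of finite speed to localize kernels goes back to [CGT82]. The generating function in Lemma 6.3 is a contour form of Erdélyi's extension of the Hille–Hardy formula [Er39]. Our division of $T$ into a local part and Hardy operators follows [NS06], and Lemma 6.4 adapts Peetre's maximal inequality [Pe75].

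## 3. An Overview of the Proof

Put $\lambda_n=\sqrt{n+1}$. In the language of [OD26], a choice of connection coefficients $A_n$ defines a joint heat kernel
$$
\sum_n e^{-\lambda_n^2t}A_n\varphi_n^\beta(x)\varphi_n^\alpha(y). \tag{3.1}
$$
Transplantation corresponds to $A_n=1$. The sine and cosine transforms show why this choice cannot be used directly. As $t\to0$,
$$
\frac2\pi\int_0^\infty e^{-\lambda^2t}\sin(\lambda x)\cos(\lambda y)\,d\lambda\longrightarrow\frac2\pi\,\frac{x}{x^2-y^2},
$$
so there is no Gaussian decay. If we insert the factor $1/\lambda$, the integral becomes the heat evolution of the indicator of $[-x,x]$, evaluated at $y$. This has Gaussian decay when $y>x$.

The analogous choice for Laguerre functions is
$$
A_n=\Big(\frac{\Gamma(n+\alpha+1)}{\Gamma(n+\beta+1)}\Big)^{1/2}. \tag{3.2}
$$
We show that (3.1) then has Gaussian decay in the one-sided joint distance $(y-x)_+$. By symmetry, $1/A_n$ gives decay in $(x-y)_+$.

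On a dyadic band of frequencies, $A_n$ is a smooth function of $\lambda_n$, so it can be absorbed into the filter. The Tauberian theorem therefore localizes each dyadic piece of $T$ on one side of the diagonal by means of $A_n$, and on the other side by means of $1/A_n$. The positive results all follow from this two-sided localization.

## 4. Background

### 4.1 Laguerre Functions

We use the following formulas from [Sz75, §5.1]:
$$
\frac{n!\,L_n^\alpha(u)}{\Gamma(n+\alpha+1)}=\sum_{k=0}^n\binom nk\frac{(-u)^k}{\Gamma(k+\alpha+1)},\qquad
\sum_nL_n^\alpha(v)w^n=\frac{e^{-vw/(1-w)}}{(1-w)^{\alpha+1}}\quad(|w|<1), \tag{4.1}
$$
$$
(\varphi_n^\alpha)''=(V_\alpha-4\lambda_n^2)\varphi_n^\alpha,\qquad V_\alpha(x)=\Big(x-\frac\alpha x\Big)^2+2-\frac1{4x^2}, \tag{4.2}
$$
$$
\sum_ne^{-2nt}\varphi_n^\alpha(x)\varphi_n^\alpha(y)=\frac{e^{(\alpha+1)t}\sqrt{xy}}{\sinh t}\,e^{-\frac12(x^2+y^2)\coth t}\,I_\alpha\Big(\frac{xy}{\sinh t}\Big). \tag{4.3}
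$$
For $Z>0$, the modified Bessel function satisfies [Wa44]
$$
I_\alpha(Z)=\sum_{k\ge0}\frac{(Z/2)^{2k+\alpha}}{k!\,\Gamma(k+\alpha+1)}=\frac1{2\pi i}\int_{\infty-i\pi}^{\infty+i\pi}e^{Z\cosh w-\alpha w}\,dw. \tag{4.4}
$$
The Laguerre operator $\Lambda_\alpha$ is the self-adjoint operator with $\Lambda_\alpha\varphi_n^\alpha=(4n+2\alpha+2)\varphi_n^\alpha$.

### 4.2 Localized Kernels

A *filter* is a real function $H\in C_c^\infty(0,\infty)$. A family of filters is *bounded* if the supports lie in one compact subset of $(0,\infty)$ and each derivative is uniformly bounded. For $N\ge1$, define
$$
\Phi_N(H;x,y)=\sum_nH(\lambda_n/N)\,\varphi_n^\beta(x)\varphi_n^\alpha(y).
$$
We fix a filter $g$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}g(2^{-j}\lambda)=1$ for $\lambda>0$. Only $j\ge0$ contributes when $\lambda\ge1$. We also write
$$
\omega_\nu(t)=\min(1,t)^{\nu+1/2}.
$$

### 4.3 Weights and Maximal Functions

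We denote by $A_p$ the Muckenhoupt class on $(0,\infty)$. The even extension of such a weight belongs to $A_p(\mathbb R)$.

A measure $\mu$ on $(0,\infty)$, positive and finite on bounded intervals, is *doubling* if there is $\delta>0$ such that
$$
\mu(I)\lesssim(|I|/|J|)^\delta\mu(J)\qquad\text{for all bounded intervals }J\subset I. \tag{4.5}
$$
Its uncentered maximal operator is denoted by $M_\mu$.

**Proposition 4.1** ([Du01, Chapter 7], [GLY09]).

(a) *Consider operators of norm $\lesssim1$ on $L^2(\mathbb R)$ whose kernels satisfy $|K|\lesssim|x-y|^{-1}$ and $|\nabla K|\lesssim|x-y|^{-2}$. They are uniformly bounded on $L^p(w)$ for $1<p<\infty$, $w\in A_p(\mathbb R)$, and from $L^1(w)$ to $L^{1,\infty}(w)$ for $w\in A_1(\mathbb R)$. The same holds for the Hardy–Littlewood maximal operator. By extrapolation, any sequence of such operators acts boundedly on $L^p(\mathbb R;\ell^q)$ for $1<p,q<\infty$.*

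(b) *If $\mu$ is doubling, then $M_\mu$ is bounded on $L^p(\mu;\ell^q)$ for $1<p<\infty$, $1<q\le\infty$.*

**Proposition 4.2** ([SY18], [BBD20]). *Let $\Lambda$ be a positive, injective, self-adjoint operator on $L^2$ whose heat kernel is bounded in modulus by $Ct^{-1/2}e^{-c(x-y)^2/t}$ for all $t>0$. For $0<p\le1$ and $f\in L^2$,*
$$
\Big\|\sup_{t>0}|e^{-t\Lambda}f|\Big\|_p\sim\Big\|\Big(\sum_{j\in\mathbb Z}|g(2^{-j}\sqrt\Lambda)f|^2\Big)^{1/2}\Big\|_p .
$$

Either side defines the quasi-norm of the Hardy space $H^p(\Lambda)$.

## 5. Main Results

Our first theorem shows that the dyadic pieces of $T$ are localized to every order.

**Theorem 5.1.** *For every $S>0$, $N\ge1$ and $x,y>0$,*
$$
|\Phi_N(H;x,y)|\lesssim\frac{N\,\omega_{\beta_0}(Nx)\,\omega_{\alpha_0}(Ny)}{(1+N|x-y|)^S}. \tag{5.1}
$$
*The derivatives $\partial_x\Phi_N$ and $\partial_y\Phi_N$ satisfy the same bound with the extra factors $N+1/x$ and $N+1/y$, respectively. The constants are uniform over bounded families of filters.*

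Adding the pieces gives the kernel of $T$.

**Theorem 5.2.** *There is a kernel $K$ such that $Tf(x)=\int_0^\infty K(x,y)f(y)\,dy$ for $f\in L^2$ and almost every $x\notin\operatorname{supp}f$. For every $S\ge0$ and $x\ne y$,*
$$
|K(x,y)|\lesssim\frac{1}{|x-y|\,(1+|x-y|)^S}\Big(\frac x{x+y}\Big)^{\beta_0+1/2}\Big(\frac y{x+y}\Big)^{\alpha_0+1/2}. \tag{5.2}
$$
*Moreover, $|\nabla K(x,y)|\lesssim|x-y|^{-2}$ when $1/32\le x/y\le32$.*

Norm inequalities for $T$ are understood to be stated for functions in $L^2$.

**Theorem 5.3.**

(a) *Let $\alpha_0=\beta_0=-1/2$. Then*
$$
\|Tf\|_{L^p(w)}\lesssim\|f\|_{L^p(w)}\quad(1<p<\infty,\ w\in A_p),\qquad
\|Tf\|_{L^{1,\infty}(w)}\lesssim\|f\|_{L^1(w)}\quad(w\in A_1).
$$

(b) *Let $(\alpha_i,\beta_i)$, $i\ge1$, be pairs satisfying (1.1). If $1<p,q<\infty$ and $-\beta_0-\frac12<\frac{\gamma+1}p<\alpha_0+\frac32$, then*
$$
\big\|(T_{\alpha_i,\beta_i}f_i)_i\big\|_{L^p(x^\gamma dx;\,\ell^q)}\lesssim\big\|(f_i)_i\big\|_{L^p(x^\gamma dx;\,\ell^q)} .
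$$

**Example 5.1.** Let $d\ge2$ and $c\ge0$. The operator $-\Delta+|x|^2+c|x|^{-2}$ on $\mathbb R^d$ has the orthonormal eigenbasis
$$
r^{-(d-1)/2}\varphi_n^{\beta_\ell}(r)Y_{\ell,k}(\theta),\qquad\beta_\ell=\sqrt{(\ell+d/2-1)^2+c},
$$
where the $Y_{\ell,k}$ are spherical harmonics. Apply Theorem 5.3(b) with $\alpha_0=\beta_0=d/2-1$, $D=\sqrt c$, $q=2$ and $\gamma=(d-1)(1-p/2)$. It shows that the unitary map from the basis with $c=0$ to this basis is an isomorphism of $L^p(r^{d-1}dr;L^2(\mathbb S^{d-1}))$ for every $1<p<\infty$. Uniformity in the type is essential here. ∎

Kanjin's theorem concerns the standard Laguerre functions $\mathcal L_n^\alpha=U^{-1}\varphi_n^\alpha$, where $Uf(x)=\sqrt{2x}\,f(x^2)$. Their transplantation operator is $\mathcal T_{\alpha,\beta}=U^{-1}T_{\alpha,\beta}U$.

**Theorem 5.4.** *Fix distinct $\alpha,\beta>-1$, and write $d\mu=u^\gamma du$ and $\kappa=(\gamma+1)/p$.*

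(a) *For $1<p<\infty$ and $\gamma\in\mathbb R$, the operator $\mathcal T_{\alpha,\beta}$ is bounded on $L^p(\mu)$ if and only if $-\beta/2<\kappa<1+\alpha/2$.*

(b) *For $1\le p<\infty$ and $\gamma>-1$, it is bounded from $L^{p,1}(\mu)$ to $L^{p,\infty}(\mu)$ if and only if $-\beta/2\le\kappa\le1+\alpha/2$.*

In particular, $\mathcal T_{\alpha,\beta}$ is of weak type $(1,1)$ for Lebesgue measure exactly when $\alpha\ge0$. Applying (a) to both $\mathcal T_{\alpha,\beta}$ and its inverse recovers the range in [GHSTV07].

Our last theorem allows every $p>0$. For an arbitrary sequence $c=(c_n)$, put
$$
\tau_j^\alpha c=\sum_ng(2^{-j}\lambda_n)c_n\varphi_n^\alpha,\qquad j\ge0 .
$$

**Theorem 5.5.** *Let $\alpha_0=\beta_0=-1/2$, let $\mu$ be doubling, and let $s\in\mathbb R$, $0<q\le\infty$. Then*
$$
\big\|(2^{js}\tau_j^\beta c)_j\big\|_{L^p(\mu;\ell^q)}\sim\big\|(2^{js}\tau_j^\alpha c)_j\big\|_{L^p(\mu;\ell^q)},\qquad0<p<\infty,
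$$
$$
\big\|(2^{js}\tau_j^\beta c)_j\big\|_{\ell^q(L^p(\mu))}\sim\big\|(2^{js}\tau_j^\alpha c)_j\big\|_{\ell^q(L^p(\mu))},\qquad0<p\le\infty .
$$

These are the Triebel–Lizorkin and Besov quasi-norms, respectively.

**Corollary 5.1.** *Fix $\alpha,\beta\ge-1/2$ and $0<p\le1$. Then $T$ extends to an isomorphism from $H^p(\Lambda_\alpha)$ onto $H^p(\Lambda_\beta)$.*

**Remark 5.1.** The operator $T$ intertwines the multiplier operators of the two systems. Hence the class of multipliers of $H^p(\Lambda_\alpha)$ is the same for all $\alpha\ge-1/2$. So is the class of multipliers of $L^p(w)$, for $1<p<\infty$ and $w\in A_p$. ∎

## 6. Proofs

### 6.1 The Joint Heat Kernel

We begin with a bound on the diagonal that is uniform in the type.

**Lemma 6.1.** *For $\alpha\ge\alpha_0$, $N\ge1$ and $x>0$,*
$$
\sum_{\lambda_n\le N}\varphi_n^\alpha(x)^2\lesssim N\,\omega_{\alpha_0}(Nx)^2 .
$$

*Proof.* Put $t=N^{-2}$ and $Z=x^2/\sinh t\sim(Nx)^2$. By (4.3), the sum is $\lesssim N\sqrt Z\,E$, where
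$$
E=e^{\alpha t-Z\cosh t}I_\alpha(Z).
$$
If $Z\le1$, the series in (4.4) gives
$$
E\le\frac{e^{|\alpha|}(Z/2)^\alpha}{\Gamma(\alpha+1)}\exp\Big(\frac1{4(\alpha+1)}\Big)\lesssim Z^{\alpha_0}.
$$
If $Z\ge1$, take the contour in (4.4) with corners at $t\pm i\pi$. Since $\alpha>-1$,
$$
E\le\frac1{2\pi}\int_{-\pi}^\pi e^{-Z(1-\cos\theta)}d\theta+\frac{e^{-Z}}\pi\int_0^\infty e^{-\cosh\tau+\tau}d\tau\lesssim Z^{-1/2}.
$$
The two estimates prove the lemma. ∎

Next we show that the coefficients (3.2) vary smoothly. Fix $\lambda_*\in(0,1)$ with $\lambda_*^2+\min(\alpha_0,\beta_0)>0$, and let
$$
A(\lambda)=\Big(\frac{\Gamma(\lambda^2+\alpha)}{\Gamma(\lambda^2+\beta)}\Big)^{1/2},\qquad\lambda\ge\lambda_* .
$$
Thus $A(\lambda_n)=A_n$.

**Lemma 6.2.** *For $k\ge1$ we have $|(\log A)^{(k)}(\lambda)|\lesssim\lambda^{-k}$. In particular, there is $m_0=m_0(\alpha_0,\beta_0,D)$ such that*
$$
A(\lambda)/A(\lambda')\le\max(\lambda/\lambda',\lambda'/\lambda)^{m_0},\qquad\lambda,\lambda'\ge\lambda_* .
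$$

*Proof.* With $\psi=\Gamma'/\Gamma$,
$$
(\log A)'(\lambda)=\lambda\int_\beta^\alpha\psi'(\lambda^2+\nu)\,d\nu .
$$
In this integral, $\lambda^2+\nu\gtrsim\lambda^2\gtrsim1$. The series $\psi'(z)=\sum_{j\ge0}(z+j)^{-2}$ therefore gives $|\psi^{(k)}(\lambda^2+\nu)|\lesssim\lambda^{-2k}$ for $k\ge1$. The first assertion follows by differentiation. The second follows by integrating the case $k=1$. ∎

The following one-sided Gaussian bound is the key step. Its constants need not be uniform.

**Lemma 6.3.** *If $0<x<y$, there is $C=C(\alpha,\beta,x,y)$ such that*
$$
\Big|\sum_ne^{-\lambda_n^2t}A_n\varphi_n^\beta(x)\varphi_n^\alpha(y)\Big|\le Ct^{-C}e^{-(y-x)^2/t},\qquad0<t\le1 .
$$

*Proof.* Put $u=x^2$, $v=y^2$, $r=e^{-t}$ and $b=r/(1-r)$. Then $1/t-1/2\le b\le1/t$. Apart from a factor $r$ and a factor independent of $t$, the sum equals
$$
J=\sum_n\frac{n!\,u^\beta L_n^\beta(u)}{\Gamma(n+\beta+1)}\,L_n^\alpha(v)\,r^n .
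$$
The first identity in (4.1) and Hankel's formula for $1/\Gamma$ give
$$
\frac{n!\,u^\beta L_n^\beta(u)}{\Gamma(n+\beta+1)}=\frac1{2\pi i}\int e^{su}s^{-\beta-1}\Big(1-\frac1s\Big)^nds .
$$
The contour comes from $-\infty$ along the lower side of the real axis, follows a circle about $0$, and returns along the upper side. Choose the radius larger than $2b$. Then $w=r(1-1/s)$ stays in a compact subset of the unit disc, so we may sum under the integral using the second identity in (4.1).

With $\sigma=s+b$ we have
$$
s=\sigma\Big(1-\frac b\sigma\Big),\qquad\frac1{1-w}=(1+b)\Big(1-\frac b\sigma\Big),\qquad\frac w{1-w}=b-\frac{b(1+b)}\sigma .
$$
Consequently,
$$
J=\frac{(1+b)^{\alpha+1}e^{-b(u+v)}}{2\pi i}\int\exp\Big(\sigma u+\frac{b(1+b)v}\sigma\Big)\,\sigma^{-\beta-1}\Big(1-\frac b\sigma\Big)^{\alpha-\beta}d\sigma .
$$
The integrand is analytic in $|\sigma|>b$, cut along the negative axis. Since $y>x$, we may move the circle to
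$$
|\sigma|=\frac yx\sqrt{b(1+b)} .
$$
On the new contour, $|b/\sigma|\le x/y<1$ and $|\sigma|\ge1/2$. The last two factors of the integrand are therefore bounded independently of $t$.

On the circle, the exponential has modulus at most $e^{2xy\sqrt{b(1+b)}}\le e^{xy(2b+1)}$. On the two rays, it is at most $e^{-u|\sigma|}$. Hence
$$
|J|\le C(1+b)^{\alpha+2}e^{-b(y-x)^2},
$$
which proves the lemma. ∎

### 6.2 Localization

*Proof of Theorem 5.1.* If $N|x-y|\le1$, then (5.1) follows from Lemma 6.1 and the Cauchy–Schwarz inequality. The assertion is unchanged when $(\alpha,\alpha_0,y)$ and $(\beta,\beta_0,x)$ are interchanged. So we may assume that $d=y-x>1/N$.

Write
$$
a_n=\frac{A_n}{A(N)}\varphi_n^\beta(x)\varphi_n^\alpha(y),\qquad\Omega=N\omega_{\beta_0}(Nx)\omega_{\alpha_0}(Ny).
$$
We have $\omega_\nu(2^jt)\le2^{|j||\nu+1/2|}\omega_\nu(t)$. Together with Lemmas 6.1 and 6.2, this gives an integer $m=m(\alpha_0,\beta_0,D)\ge1$ such that
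$$
\sum_{2^{j-1}N<\lambda_n\le2^jN}|a_n|\lesssim2^{m|j|}\,\Omega,\qquad j\in\mathbb Z. \tag{6.1}
$$
The sum is empty when $2^jN<1$. In particular, $(a_n)$ has at most polynomial growth.

Fix a smooth function $\chi_*$ that vanishes on $(-\infty,\lambda_*]$ and equals $1$ on $[1,\infty)$. Let $G$ be the even function given for $\xi>0$ by
$$
G(\xi)=\xi^{-2m}H(\xi)\,\chi_*(N\xi)\,\frac{A(N)}{A(N\xi)} .
$$
The derivatives of $\chi_*(N\xi)$ vanish on the support of $H$ unless $N\lesssim1$. By Lemma 6.2, every derivative of $G$ is therefore bounded uniformly in $N,\alpha,\beta$. By construction,
$$
\Phi_N(H;x,y)=\sum_n(\lambda_n/N)^{2m}G(\lambda_n/N)\,a_n. \tag{6.2}
$$

Let $\eta$ be smooth, even, supported in $[-1,1]$, and equal to $1$ on $[-1/2,1/2]$. Split $G=G_0+G_1$, where
$$
\widehat{G_0}(s)=\widehat G(s)\,\eta\big(s/(Nd)\big).
$$
The function $\lambda\mapsto(\lambda/N)^{2m}G_0(\lambda/N)$ is an even Schwartz function whose Fourier transform is supported in $[-d,d]$. By Lemma 6.3 and Theorem A.1, its contribution to (6.2) is exactly zero.

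Since $\widehat{G_1}$ vanishes for $|s|\le Nd/2$, each of its derivatives has $L^1$ norm $\lesssim(Nd)^{-S}$. Thus
$$
|G_1(\xi)|\lesssim(Nd)^{-S}(1+|\xi|)^{-4m}.
$$
Using (6.1), we obtain
$$
|\Phi_N(H;x,y)|\lesssim(Nd)^{-S}\sum_{j\in\mathbb Z}2^{-2m|j|}\,2^{m|j|}\,\Omega\lesssim(Nd)^{-S}\,\Omega .
$$
This proves (5.1).

For the derivatives, it suffices by symmetry to treat $\partial_x$, now for arbitrary $x,y$. Put $P=\Phi_N(H;\cdot,y)$ and $\ell=\min(1/N,x/2)$. By (4.2),
$$
P''=V_\beta P-4N^2\,\Phi_N(\xi^2H;\cdot,y).
$$
On $[x-\ell,x+\ell]$, both kernels are bounded by a constant multiple $B$ of the right side of (5.1) at $(x,y)$. Also $V_\beta\ge-1/(4\ell^2)$ on this interval. Hence $P''\ge-5B/\ell^2$ at every point of it where $P\ge0$.

Replacing $H$ by $-H$ if necessary, assume $P(x)\ge0$. If $P'(x)>7B/\ell$, then $P$ remains nonnegative and $P'>2B/\ell$ throughout $[x,x+\ell]$. This contradicts $|P|\le B$. If $P'(x)<-7B/\ell$, the same argument applies on $[x-\ell,x]$. Therefore $|P'(x)|\le7B/\ell$, as required. ∎

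*Proof of Theorem 5.2.* Let $K=\sum_N\Phi_N(g;\cdot,\cdot)$, where $N=1,2,4,\dots$, and put $d=|x-y|$. We estimate the sum of the absolute values, using (5.1) with a large exponent $S'$. Since $N\ge1$, the factor $(1+d)^{-S}$ can be extracted at the start. So we take $S=0$.

Suppose $1/32\le x/y\le32$, so that $d\lesssim x$. Since $\alpha_0+\beta_0+2>0$, the sum is
$$
\lesssim\sum_{N\le1/x}N(Nx)^{\alpha_0+\beta_0+1}+\sum_NN(1+Nd)^{-S'}\lesssim\frac1x+\frac1d\lesssim\frac1d .
$$
Inserting the factor $N+1/x$ gives the bound $d^{-2}$ for the gradient.

Suppose $x<y/2$, so that $d\sim y$. For $\nu>-1$ we have $\omega_\nu(t)\le t^{\nu+1/2}(1+t)^{1/2}$. The sum is therefore
$$
\lesssim\Big(\frac xy\Big)^{\beta_0+1/2}\sum_NN(Ny)^{\alpha_0+\beta_0+1}(1+Ny)^{1-S'}\lesssim\frac1y\Big(\frac xy\Big)^{\beta_0+1/2}.
$$
The case $y<x/2$ is symmetric. This proves (5.2).

Finally, $\sum_N\int\Phi_N(g;\cdot,y)f(y)\,dy$ converges to $Tf$ in $L^2$. The majorant in (5.2) is square integrable in $y$ away from $x$. Dominated convergence gives the integral representation. ∎

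### 6.3 Weighted Estimates

Let $I_k=[2^k,2^{k+1})$ and $\chi_k(x)=\chi(2^{-k}x)$. Here $0\le\chi\le1$ is smooth, equal to $1$ on $[1/2,4]$, and supported in $[1/4,8]$. By Theorem 5.2, the operators $T_k=\chi_kT\chi_k$ satisfy the hypotheses of Proposition 4.1(a), uniformly in $k,\alpha,\beta$.

If $x\in I_k$ and $\chi_k(y)\ne1$, then $y<x/2$ or $y>2x$. Hence (5.2) gives
$$
|Tf|\lesssim\sum_{k\in\mathbb Z}\mathbf 1_{I_k}|T_kf|+R_0|f|+R_\infty|f|, \tag{6.3}
$$
where
$$
R_0f(x)=\int_0^x\Big(\frac yx\Big)^{\alpha_0+3/2}f(y)\frac{dy}y,\qquad R_\infty f(x)=\int_x^\infty\Big(\frac xy\Big)^{\beta_0+1/2}f(y)\frac{dy}y .
$$
We call the first term in (6.3) the *local part*. The $I_k$ are disjoint, and the supports of the $\chi_k$ have bounded overlap. So the local part inherits the uniform strong and weak type bounds of the $T_k$.

*Proof of Theorem 5.3.* (a) Proposition 4.1(a) handles the local part. It also handles $R_0|f|(x)=x^{-1}\int_0^x|f|$, which is dominated by the maximal function.

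Here $R_\infty$ is the adjoint of $R_0$. For $p>1$ it is bounded on $L^p(w)$ because $w^{1-p'}\in A_{p'}$. For $w\in A_1$,
$$
\int(R_\infty|f|)\,w=\int|f|\,R_0w\lesssim\int|f|\,w .
$$

(b) The weight $x^\gamma$ is comparable to a constant on the support of each $\chi_k$. The vector-valued part of Proposition 4.1(a) therefore handles the local parts.

The operators $R_0,R_\infty$ are positive and do not depend on $i$. By Minkowski's inequality, it suffices to prove scalar bounds for them. Conjugating by $x^{(\gamma+1)/p}$ turns them into convolutions on $((0,\infty),dx/x)$. Their kernels are integrable under the stated condition on $\gamma$. ∎

*Proof of Theorem 5.4.* Take $\alpha_0=\alpha$, $\beta_0=\beta$, and write $\mathcal T=\mathcal T_{\alpha,\beta}$.

*Sufficiency.* The norm of $f$ in $L^p(\mu)$ is a constant multiple of the norm of $Uf$ in $L^p(x^{2\gamma+1-p/2}dx)$. So sufficiency in (a) is the scalar case of Theorem 5.3(b).

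For (b), conjugate (6.3) by $U$. All power factors are comparable to constants on dyadic intervals. The local part is thus bounded on $L^p(\mu)$ for $p>1$, and is of weak type $(1,1)$. The other two terms become constant multiples of
$$
\int_0^u\Big(\frac vu\Big)^{1+\alpha/2}|f(v)|\frac{dv}v\qquad\text{and}\qquad\int_u^\infty\Big(\frac uv\Big)^{\beta/2}|f(v)|\frac{dv}v .
$$
When $-\beta/2\le\kappa\le1+\alpha/2$, each of these is at most
$$
u^{-\kappa}\int_0^\infty v^{-(\gamma+1)/p'}|f(v)|\,d\mu(v)\lesssim u^{-\kappa}\|f\|_{L^{p,1}(\mu)} .
$$
The last step uses $v^{-(\gamma+1)/p'}\in L^{p',\infty}(\mu)$. Since $u^{-\kappa}\in L^{p,\infty}(\mu)$, sufficiency in (b) follows.

*Necessity.* Let $f_k(u)=u^{k+\alpha/2}e^{-u/2}$. Binomial inversion of (4.1) gives
$$
f_k=\Gamma(k+\alpha+1)\sum_{n=0}^k(-1)^n\binom kn\Big(\frac{n!}{\Gamma(n+\alpha+1)}\Big)^{1/2}\mathcal L_n^\alpha .
$$
Therefore
$$
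\lim_{u\to0}u^{-\beta/2}\,\mathcal Tf_k(u)=\frac{\Gamma(k+\alpha+1)}{\Gamma(\beta+1)}\sum_{n=0}^k(-1)^n\binom kn\frac1{A_n}.
$$
Suppose this vanishes for all large $k$. Then Newton's formula gives $1/A_n=Q(n)$ for a nonzero polynomial $Q$, and (3.2) implies
$$
(z+\alpha+1)\,Q(z+1)^2=(z+\beta+1)\,Q(z)^2 .
$$
At $z=-\alpha-1$, the left side vanishes to odd order and the right side to even order. This is impossible.

Hence there are arbitrarily large $k$ with $|\mathcal Tf_k(u)|\sim u^{\beta/2}$ near $0$. Testing on such an $f_k$ forces $\kappa>-\beta/2$ in (a), and $\kappa\ge-\beta/2$ in (b).

In (a), the adjoint $\mathcal T_{\beta,\alpha}$ is bounded on $L^{p'}(u^{\gamma(1-p')}du)$. For this space the index $\kappa$ is replaced by $1-\kappa$. What we have just proved gives $1-\kappa>-\alpha/2$, completing (a).

Finally, suppose the bound in (b) holds with $\kappa>1+\alpha/2$. Then $p_1=2(\gamma+1)>p$, and $\mathcal T$ is bounded on $L^{p_1}(\mu)$ by (a). The Marcinkiewicz interpolation theorem gives strong type for exponents slightly larger than $p$. This contradicts (a). ∎

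### 6.4 Function Spaces

In this section $\alpha_0=\beta_0=-1/2$, so the factors $\omega$ in (5.1) equal $1$.

**Lemma 6.4.** *Let $\mu$ be doubling, $r>0$ and $B\ge2$. Suppose $P=\sum_nc_n\varphi_n^\alpha$, where $c_n=0$ unless $1/B\le\lambda_n/N\le B$. Then, uniformly over $N\ge1$ and over bounded families of filters,*
$$
\Big|\sum_nH(\lambda_n/N)c_n\varphi_n^\beta(x)\Big|\lesssim M_\mu(|P|^r)(x)^{1/r}.
$$

*Proof.* With $\delta$ as in (4.5), put $b=\delta/r$ and
$$
P^*(x)=\sup_{y>0}\frac{|P(y)|}{(1+N|x-y|)^b}.
$$
This is finite, since $\alpha\ge-1/2$. The sum in the lemma equals $\int\Phi_N(H;x,y)P(y)\,dy$, whose modulus is $\lesssim P^*(x)$ by (5.1). It remains to estimate $P^*(x)$.

Take a filter equal to $1$ on $[1/B,B]$. Its kernel with $\beta=\alpha$ reproduces $P$. Theorem 5.1 with $S=b+2$ gives
$$
\frac{|P(y)|+(N+1/y)^{-1}|P'(y)|}{(1+N|x-y|)^b}\lesssim\int_0^\infty\frac{N}{(1+N|y-z|)^2}\,\frac{|P(z)|}{(1+N|x-z|)^b}\,dz. \tag{6.4}
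$$
The interval $(0,\varepsilon/N)$ contributes at most $\varepsilon P^*(x)$ to the integral. Take the supremum over $y$, and fix $\varepsilon$ small enough to absorb this term. We find that there is $y\ge\varepsilon/N$ with
$$
|P(y)|\gtrsim P^*(x)\,E,\qquad E=(1+N|x-y|)^b .
$$
By (6.4) again, $|P'|\lesssim NP^*(x)E$ on $[y,y+1/N]$. Hence $|P|\gtrsim P^*(x)E$ on $J=[y,y+c/N]$, for a fixed small $c>0$.

Let $I$ be the smallest interval containing $x$ and $J$. By (4.5), $\mu(I)\lesssim E^r\mu(J)$. Therefore
$$
M_\mu(|P|^r)(x)\ge\frac1{\mu(I)}\int_J|P|^rd\mu\gtrsim P^*(x)^r .
$$
This proves the lemma. ∎

*Proof of Theorem 5.5.* Apply Lemma 6.4 with $P=\tau_j^\alpha c$, $N=2^j$, and $H=1$ on $[1/2,2]$. This gives
$$
|\tau_j^\beta c|\lesssim M_\mu(|\tau_j^\alpha c|^r)^{1/r}.
$$
Choose $0<r<\min(p,q)$. Proposition 4.1(b) gives one direction of the first equivalence. The scalar maximal theorem, which is trivial for $p=\infty$, gives one direction of the second. Interchanging $\alpha$ and $\beta$ gives the reverse inequalities. ∎

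*Proof of Corollary 5.1.* The constants here may depend on $\alpha,\beta$. For $\alpha\ge-1/2$ we have $\sqrt Z\,I_\alpha(Z)\lesssim e^Z$. By (4.3), the kernel of $e^{-t\Lambda_\alpha/2}$ is therefore $\lesssim t^{-1/2}e^{-(x-y)^2/(2t)}$. So Proposition 4.2 applies to $\Lambda_\alpha$ and $\Lambda_\beta$. Both spectra lie in $[1,\infty)$, so only indices $j\ge0$ occur.

Put $P_i=g(2^{-i}\sqrt{\Lambda_\alpha})f$. We can write
$$
g\big(2^{-j}\sqrt{4n+2\beta+2}\big)=H_j(\lambda_n/2^j),\qquad H_j(\xi)=\chi_*(2^j\xi)\,g\Big(\sqrt{\big(4\xi^2+(2\beta-2)4^{-j}\big)_+}\Big).
$$
The $H_j$ form a bounded family of filters. Only the $P_i$ with $|i-j|\le C$ contribute to $g(2^{-j}\sqrt{\Lambda_\beta})Tf$. Lemma 6.4 with Lebesgue measure gives
$$
|g(2^{-j}\sqrt{\Lambda_\beta})Tf|\lesssim\sum_{|i-j|\le C}M(|P_i|^r)^{1/r}.
$$
Take $r<p$ and apply Propositions 4.1(b) and 4.2. We obtain $\|Tf\|_{H^p(\Lambda_\beta)}\lesssim\|f\|_{H^p(\Lambda_\alpha)}$. The same argument applies to $T^{-1}=T_{\beta,\alpha}$. ∎

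## 7. Conclusion

We have shown that Laguerre transplantation has the same singular integral structure as its Jacobi and Hankel counterparts. The localization argument needed three facts: a bound on the diagonal, a qualitative Gaussian bound on each side of it, and smoothness of the connection coefficients. It may therefore be useful for other pairs of systems whose asymptotics are difficult.

We have not addressed the following questions.

- What is the full class of weights for which $T$ is bounded? Our necessary conditions concern only power weights.
- How fast do the constants grow with $D$?
- What is the right form of Theorem 5.5 for types below $-1/2$, where the basis functions are unbounded?

## Appendix A. Tauberian Theorem

The following vanishing statement underlies the Tauberian theorem in [Mh18] and [OD26, Appendix A]. We prove it by the Phragmén–Lindelöf argument of [Si04, FM10]. Its conclusion does not involve the constant in the hypothesis.

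**Theorem A.1.** *Let $(a_n)$ have at most polynomial growth, and put $\theta(z)=\sum_na_ne^{-\lambda_n^2z}$ for $\operatorname{Re}z>0$. Suppose that, for some $C,d>0$,*
$$
|\theta(t)|\le Ct^{-C}e^{-d^2/t},\qquad0<t\le1 .
$$
*Then $\sum_na_nF(\lambda_n)=0$ whenever $F(\lambda)=\int\psi(s)\cos(\lambda s)\,ds$ with $\psi\in C_c^\infty(-2d,2d)$ even.*

*Proof.* If $\operatorname{Re}\zeta\ge1$, then $\operatorname{Re}(1/\zeta)\ge|\zeta|^{-2}$. Hence there is an integer $m\ge C$ such that
$$
\sum_n\big|a_ne^{-\lambda_n^2/\zeta}\big|\le C'|\zeta|^m,\qquad\operatorname{Re}\zeta\ge1. \tag{A.1}
$$
The function $\zeta^{-m}e^{d^2\zeta}\theta(1/\zeta)$ is of exponential type in this half-plane. It is bounded on the line $\operatorname{Re}\zeta=1$ and on the ray $[1,\infty)$. The Phragmén–Lindelöf principle, applied in each of the two quadrants, gives
$$
|\theta(1/\zeta)|\le C''|\zeta|^me^{-d^2\operatorname{Re}\zeta},\qquad\operatorname{Re}\zeta\ge1. \tag{A.2}
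$$

By Whitney's theorem, a smooth even function is a smooth function of $s^2$. So we can write $\psi(s)=\rho(s^2/4)$, where $\rho\in C_c^\infty(\mathbb R)$ is supported in $(-\infty,p_0]$ for some $p_0<d^2$. Put $\tilde\rho(\zeta)=\int e^{\zeta p}\rho(p)\,dp$. Integration by parts gives, for every $k$,
$$
|\tilde\rho(\zeta)|\le C_k|\zeta|^{-k}e^{p_0\operatorname{Re}\zeta},\qquad\operatorname{Re}\zeta\ge1 .
$$
For $c\ge1$, Fourier inversion and the Gaussian integral give
$$
\psi(s)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=c}e^{-\zeta s^2/4}\tilde\rho(\zeta)\,d\zeta,\qquad
F(\lambda)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=c}\sqrt{\frac{4\pi}\zeta}\,e^{-\lambda^2/\zeta}\tilde\rho(\zeta)\,d\zeta .
$$
By (A.1) we may sum under the last integral. Then (A.2) yields
$$
\sum_na_nF(\lambda_n)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=c}\sqrt{\frac{4\pi}\zeta}\,\theta(1/\zeta)\,\tilde\rho(\zeta)\,d\zeta=O\big(e^{-(d^2-p_0)c}\big).
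$$
Letting $c\to\infty$ completes the proof. ∎
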